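\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent(\emph{#1})~}{\hfill$\Box$\par\medskip}

\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cmax}{c_{\max}}
\newcommand{\cmin}{c_{\min}}

\begin{document}

\title{Variable-Length Coding with Non-Regular Cost\\ and Non-Vanishing Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yagi and Nomura determined the minimum average cost rate of prefix codes with error probability at most $\eps$ for a general source, provided that the cost function is regular. We remove the regularity assumption. We give first- and second-order general formulas for every cost function whose symbol costs are bounded and bounded away from zero, with arbitrary dependence on the past. Within this class we find exactly when the earlier entropy formulas remain true. If the error constraint is imposed only in the limit, the bounds on symbol costs can be dropped too: the first-order formula then holds for all sources if and only if the cost of the cheapest prefix-free set of $u$ words, assumed finite, varies slowly in $u$. For finite-state costs with positive, finite symbol costs, irreducible or not, we determine the minimum average cost of every source up to a constant. For memoryless sources with finite alphabet and positive varentropy, this gives the third-order term $-\kappa(1-\eps)(\log n)/(2\alpha)$, where $\alpha$ is the cost capacity and $\kappa$ is a nonnegative integer read off from the state graph.
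\end{abstract}

\section{Introduction}

Variable-length coding of general sources with decoding errors goes back to Han \cite{Han2000}, who required the error probability to vanish. Koga and Yamamoto \cite{KY} allowed it to be a constant $\eps$. For memoryless sources, Kostina, Polyanskiy and Verd\'u \cite{KPV} found the second-order term of the minimum average length, and Sakai, Yavas and Tan \cite{SYT} found the third-order term for codes without the prefix condition. These works measure a codeword by its length.

Unequal symbol costs were considered by Shannon \cite{Shannon}, and the coding theorem for additive costs is due to Krause \cite{Krause}. Savari and Gallager \cite{SG} gave codes for finite-state noiseless channels. Csisz\'ar, Katona and Tusn\'ady \cite{CKT} proved a noiseless coding theorem for very general cost scales, and notions of capacity for general noiseless channels are studied in \cite{Csiszar,BRP}. For general sources, Han and Uchida \cite{HU} obtained the minimum average cost rate without errors. Yagi and Nomura \cite{YN} allowed errors, and proved that this rate is
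\begin{equation}\label{eq:YN}
\mathcal{R}^{(\mathrm I)}_c(\eps|\X)=\limsup_{n\to\infty}\frac{H_{[\eps]}(X^n)}{\alpha n},
\end{equation}
where $H_{[\eps]}$ is a truncated entropy and $\alpha$ is the cost capacity. They also proved a second-order counterpart.

The formulas of \cite{HU,YN} assume that the cost is \emph{regular} \cite{HK}: the characteristic equation of the next symbol must have the same root $\alpha$ after every history. This fails even for binary words in which a symbol costs one unit after a $1$ and two units after a $2$. The same assumption is made in the overflow analysis of \cite{NM}, where more general costs are left for future work. Regularity makes $K^{-\alpha c}$ a probability measure on the $K$-ary code tree, and both the converse and the code of \cite{YN} rest on that measure.

In this paper we work without such a measure. We replace $(\log u)/\alpha$ by the least cost $\lambda(u)$ at which $u$ prefix-free words are available, and we draw each codeword at random from its own cheapest prefix-free set. Assuming only that symbol costs are bounded and bounded away from zero, as is also done in \cite{YN}, we obtain finite-length bounds (Theorems \ref{th:conv} and \ref{th:ach}) and general formulas of the first and second order (Theorems \ref{th:first} and \ref{th:second}). In this class, \eqref{eq:YN} holds for all sources exactly when Shannon's counting capacity exists as a limit and equals $\alpha$ (Theorem \ref{th:iff}). Theorem \ref{th:any} treats unbounded symbol costs and forbidden words under the limiting error constraint. For finite-state costs, Theorem \ref{th:fs} gives the minimum average cost up to a constant. It exhibits a logarithmic term that is absent for regular costs, and it shows that the order of the gap between our finite-length bounds cannot be reduced.

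\section{Variable-Length Coding with General Cost}

A general source $\X=\{X^n\}_{n\ge1}$ is any sequence of random variables $X^n\in\mathcal X^n$, where $\mathcal X$ is finite or countably infinite and $|\mathcal X|\ge2$. The code alphabet is $\Y=\{1,\dots,K\}$ with $K\ge2$, and logarithms have base $K$. The set $\Y^*$ of finite words includes the empty word. Every word counts as a prefix and an extension of itself. Two words are \emph{comparable} if one is a prefix of the other. A set is \emph{prefix-free} if no two distinct members are comparable.

A \emph{cost function} is a map $c:\Y^*\to[0,\infty]$ that vanishes on the empty word and whose \emph{profile}
\begin{equation}\label{eq:lambda}
\lambda(u)=\inf\Big\{\max_{y\in B}c(y):\ B\text{ finite and prefix-free},\ |B|\ge u\Big\}
\end{equation}
is finite for all $u>0$. The profile is nondecreasing, $\lambda(u)=\lambda(\lceil u\rceil)$, and $\lambda(1)=0$. We say that $c$ has \emph{bounded increments} if it is finite and
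\begin{equation}\label{eq:bdd}
0<\cmin\le c(ya)-c(y)\le\cmax<\infty\qquad(y\in\Y^*,\ a\in\Y)
\end{equation}
for some constants $\cmin,\cmax$. It is \emph{regular} if, in addition, one number $\alpha$ satisfies $\sum_aK^{-\alpha(c(ya)-c(y))}=1$ for all $y$.

A \emph{prefix code} for a discrete random variable $Z$ consists of an encoder $\varphi$ with prefix-free image in $\Y^*$ and a decoder $\psi$. Following \cite{YN}, its \emph{dominant set} is $\{z:\psi(\varphi(z))=z\}$. For $\eps\in(0,1)$ put
\[
\Gamma_c(\eps|Z)=\inf\big\{\E\{c(\varphi(Z))\}:\ \Pr\{\psi(\varphi(Z))\ne Z\}\le\eps\big\}.
\]
The empty word can occur only in a code with one codeword. Forbidding it would change $\Gamma_c$ by at most a constant.

Let $N(t)$ be the number of words of cost at most $t$. Part (c) below says that $\lambda$ is essentially the inverse of $N$.

\begin{lemma}\label{le:profile}
Let $c$ have bounded increments, and let $u,v\ge1$ and $t\ge0$.
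\begin{itemize}
\item[(a)] $\lambda(uv)\le\lambda(u)+\cmax\lceil\log v\rceil$.
\item[(b)] $\cmin\log u\le\lambda(u)\le\cmax\lceil\log u\rceil\le\cmax u$.
\item[(c)] $|\lambda(N(t))-t|\le\cmax$, and $u$ is within a factor $K+1$ of some value of $N$.
\item[(d)] If $c$ is regular, then $0\le\lambda(u)-(\log u)/\alpha\le\cmax$.
\end{itemize}
\end{lemma}
\begin{pf}
For (a), append all words of length $\lceil\log v\rceil$ to each member of a prefix-free set. The upper bound in (b) is a case of (a). The lower bound holds because, by Kraft's inequality, a prefix-free set of at least $u$ words contains one of length at least $\log u$.

The words of cost at most $t$ form a finite tree. Its external nodes (children of its members that are not members) are prefix-free, number $(K-1)N(t)+1$, and have costs in $(t,t+\cmax]$. Hence $\lambda(N(t))\le t+\cmax$. Also $t\le\lambda(N(t)+1)\le\lambda(N(t))+\cmax$ by (a). The rest of (c) follows from $N(0)=1$, $N(t)\to\infty$ and $N(t+\cmin)\le(K+1)N(t)$.

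If $c$ is regular, $K^{-\alpha c}$ sums to at most one on a prefix-free set, which gives the lower bound in (d). It sums to exactly one on the external nodes above. For $t=(\log u)/\alpha$ there are therefore at least $u$ of them.
\end{pf}

We label the values of $Z$ of positive probability by $1,2,\dots$ so that their probabilities satisfy $p_1\ge p_2\ge\cdots$. For $\delta\in(0,1)$, let $M_\delta$ be the least $M$ with $p_1+\dots+p_M\ge1-\delta$. Put $p_{i,\delta}=p_i$ for $i<M_\delta$ and $p_{i,\delta}=0$ for $i>M_\delta$, and choose the remaining term so that the total is $1-\delta$. This is the cutoff operation of \cite{KPV}. It satisfies
\begin{equation}\label{eq:tail}
\sum_{i\ge k}p_{i,\delta}=\Big(1-\delta-\sum_{i<k}p_i\Big)^+\qquad(k\ge1).
\end{equation}
Our formulas use the first of the two quantities
\begin{equation}\label{eq:Hc}
H^c_{[\delta]}(Z)=\sum_ip_{i,\delta}\,\lambda(1/p_i),\qquad
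h_\delta(Z)=\sum_ip_{i,\delta}\log(1/p_i).
\end{equation}
The quantity $H_{[\delta]}(Z)$ in \eqref{eq:YN} is the infimum of $\sum_{i\in A}p_i\log(1/p_i)$ over sets $A$ of probability at least $1-\delta$. For such a set, $\sum_{i\in A,\,i\ge k}p_i$ is at least \eqref{eq:tail} for every $k$. Summation by parts and $x\log(1/x)\le1$ therefore give
\begin{equation}\label{eq:hH}
h_\delta(Z)\le H_{[\delta]}(Z)\le\sum_{i\le M_\delta}p_i\log(1/p_i)\le h_\delta(Z)+1 .
\end{equation}

\section{Finite-Length Analysis}

Throughout this section $Z$ is arbitrary, $\eps\in(0,1)$, and $h=h_\eps(Z)$.

\subsection{Converse Bound}

In place of Kraft's inequality we count codewords, as in the lower bounds for one-to-one codes \cite{AO,KPV}.

\begin{theorem}[Converse]\label{th:conv}
Every cost function satisfies
\begin{equation}\label{eq:rank}
\Gamma_c(\eps|Z)\ge\sum_ip_{i,\eps}\lambda(i).
\end{equation}
If $c$ has bounded increments, then
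\begin{equation}\label{eq:conv}
\Gamma_c(\eps|Z)\ge H^c_{[\eps]}(Z)-\cmax\big(\log(h+2)+2\big).
\end{equation}
\end{theorem}
\begin{pf}
Take a prefix code with error probability at most $\eps$, and put $W=c(\varphi(Z))$. Fewer than $k$ codewords cost less than $\lambda(k)$, and each is decoded correctly for at most one value of $Z$. Thus $\Pr\{W<\lambda(k)\}\le\eps+\sum_{i<k}p_i$. By \eqref{eq:tail},
\[
\E\{W\}\ge\sum_{k\ge2}\big(\lambda(k)-\lambda(k-1)\big)\Pr\{W\ge\lambda(k)\}
\ge\sum_{k\ge2}\big(\lambda(k)-\lambda(k-1)\big)\sum_{i\ge k}p_{i,\eps},
\]
which is \eqref{eq:rank}.

Since $ip_i\le1$, Lemma \ref{le:profile}(a) gives $\lambda(1/p_i)\le\lambda(i)+\cmax(1+\log\frac1{ip_i})$. So \eqref{eq:conv} follows if $\sum_ip_{i,\eps}\log\frac1{ip_i}\le1+\log(h+2)$. The sum vanishes when $h=0$. Otherwise put $\rho=1/h$. Then
\begin{align*}
\sum_ip_{i,\eps}\log\frac1{ip_i}
&=\rho\sum_ip_{i,\eps}\log i+\sum_ip_{i,\eps}\log\frac1{i^{1+\rho}p_i}+\eps\log1\\
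&\le1+\log\Big(\sum_{i\ge1}i^{-1-\rho}+\eps\Big)\le1+\log(h+2),
\end{align*}
by $\log i\le\log(1/p_i)$, Jensen's inequality, and $\sum_ii^{-1-\rho}\le1+1/\rho$.
\end{pf}

\subsection{Achievability Bound}

The cheapest prefix-free sets of different sizes may lie in unrelated parts of the code tree, or they may overlap heavily. The next lemma merges them in either case, by the familiar device of random choice followed by deletion.

\begin{lemma}\label{le:random}
Let $T\ge1$ and put $p_0=1$. For $0\le i\le M$, let $B_i$ be a finite prefix-free set with $|B_i|\ge T/p_i$, and draw $Y_i$ uniformly from $B_i$, independently. Call $i$ \emph{blocked} if $Y_i$ is comparable with $Y_k$ for some $k<i$. Then $0$ is not blocked, the words of the unblocked indices are pairwise incomparable, and each $i$ is blocked with probability at most $4/T$.
\end{lemma}
\begin{pf}
Only the last claim needs proof. A word has at most one prefix in a given prefix-free set. Hence, for prefix-free sets $B$ and $B'$,
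\begin{equation}\label{eq:pairs}
\big|\{(y,y')\in B\times B':\ y,y'\text{ comparable}\}\big|\le|B|+|B'|.
\end{equation}
For $k<i$, the words $Y_k,Y_i$ are thus comparable with probability at most $(p_k+p_i)/T\le2p_k/T$. Now use $\sum_{k\ge0}p_k\le2$.
\end{pf}

\begin{theorem}[Achievability]\label{th:ach}
If $c$ has bounded increments, there is a prefix code with dominant set $\{1,\dots,M_\eps\}$, and hence error probability at most $\eps$, such that
\begin{equation}\label{eq:ach}
\E\{c(\varphi(Z))\}\le H^c_{[\eps]}(Z)+\cmax\big(\log(h+2)+8\big).
\end{equation}
\end{theorem}
\begin{pf}
Put $M=M_\eps$, $m=\lceil\log(h+2)\rceil$ and $T=K^m$. The infimum in \eqref{eq:lambda} is attained because $N(t)$ is finite. Apply Lemma \ref{le:random} with $B_0=\Y^m$ and, for $1\le i\le M$, with sets $B_i$ of maximal cost $\lambda(T/p_i)\le\lambda(1/p_i)+m\cmax$. By Kraft's theorem there are pairwise incomparable words $\sigma_1,\dots,\sigma_M$ of lengths $\lceil\log(1/p_i)\rceil$. Writing $\circ$ for concatenation, define
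\[
\varphi(i)=\begin{cases}
Y_i&\text{if $i\le M$ is not blocked},\\
Y_0\circ2\circ\sigma_i&\text{if $i\le M$ is blocked},
\end{cases}
\]
and send every other source value to $Y_0\circ1$, which is decoded as $1$. The image is prefix-free, and $1,\dots,M$ have distinct codewords. Thus every realization has the stated dominant set.

A blocked index costs at most $\cmax(m+2+\log(1/p_i))$, and $Y_0\circ1$ costs at most $\cmax(m+1)$. By Lemma \ref{le:random} and \eqref{eq:hH}, the average cost has mean over the random words at most
\[
\sum_{i\le M}p_i\lambda(1/p_i)+\cmax\Big(m+2+\frac{4(h+1)}T\Big).
\]
The sum is at most $H^c_{[\eps]}(Z)+\cmax$, since $p_M\lambda(1/p_M)\le\cmax$. As $T\ge h+2$ and $m\le\log(h+2)+1$, some realization satisfies \eqref{eq:ach}.
\end{pf}

Lemma \ref{le:profile}(b) gives $h\le H^c_{[\eps]}(Z)/\cmin$. For bounded increments the two theorems therefore imply
\begin{equation}\label{eq:gap}
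\big|\Gamma_c(\eps|Z)-H^c_{[\eps]}(Z)\big|\le\cmax\Big(\log\big(H^c_{[\eps]}(Z)/\cmin+2\big)+8\Big).
\end{equation}

\section{Asymptotic Analysis}

\subsection{Definitions}

We use the rates of \cite{YN}, expressed through $\Gamma_c$. They may be infinite.

\begin{definition}[Type-I Cost Rates]
For $\eps\in(0,1)$, the optimum cost rate and its optimistic version are
\[
\mathcal R^{(\mathrm I)}_c(\eps|\X)=\limsup_{n\to\infty}\frac{\Gamma_c(\eps|X^n)}n,\qquad
\mathcal R^{(\mathrm I)*}_c(\eps|\X)=\liminf_{n\to\infty}\frac{\Gamma_c(\eps|X^n)}n .
\]
\end{definition}

\begin{definition}[Type-II Cost Rate]
For $\eps\in[0,1)$, $\mathcal R^{(\mathrm{II})}_c(\eps|\X)$ is the infimum of $\limsup_n\frac1n\E\{c(\varphi_n(X^n))\}$ over sequences of prefix codes whose error probabilities satisfy $\limsup_n\eps_n\le\eps$.
\end{definition}

As in \cite[Remark 2]{YN}, a diagonal argument, which uses no property of $c$, gives
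\begin{equation}\label{eq:diag}
\mathcal R^{(\mathrm{II})}_c(\eps|\X)=\lim_{\gamma\downarrow0}\mathcal R^{(\mathrm I)}_c(\eps+\gamma|\X).
\end{equation}

\subsection{First-Order Coding Theorem}

\begin{theorem}[General Formula]\label{th:first}
For every cost function with bounded increments, every general source, and every $\eps\in(0,1)$,
\[
\mathcal R^{(\mathrm I)}_c(\eps|\X)=\limsup_{n\to\infty}\frac{H^c_{[\eps]}(X^n)}n,\qquad
\mathcal R^{(\mathrm I)*}_c(\eps|\X)=\liminf_{n\to\infty}\frac{H^c_{[\eps]}(X^n)}n .
\]
\end{theorem}

On a countable alphabet $H^c_{[\eps]}(X^n)$ may grow arbitrarily fast. The following lemma takes care of this.

\begin{lemma}\label{le:seq}
Let $\beta\in\{1,\frac12\}$, $R\ge0$ and $f_n,g_n\in[0,\infty)$. Suppose that for each $\eta>0$ there is $C_\eta$ with $|f_n-g_n|\le\eta g_n^\beta+C_\eta$ for all $n$. Then $(f_n-nR)/n^\beta$ and $(g_n-nR)/n^\beta$ have the same limit points in $[-\infty,\infty]$.
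\end{lemma}
\begin{pf}
Every subsequence has a further subsequence on which $g_n/n$ is bounded or tends to infinity. In the first case $(f_n-g_n)/n^\beta\to0$. In the second, $f_n\ge g_n/2-C_{1/2}$ eventually, so both sequences tend to $+\infty$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{th:first}]
By \eqref{eq:gap}, Lemma \ref{le:seq} applies to $f_n=\Gamma_c(\eps|X^n)$ and $g_n=H^c_{[\eps]}(X^n)$, with $\beta=1$ and $R=0$.
\end{pf}

\begin{remark}
For regular costs, Lemma \ref{le:profile}(d) and \eqref{eq:hH} reduce Theorem \ref{th:first} to \cite[Theorem 3]{YN}. It was also shown in \cite{YN} that asymptotically optimal codes for two regular costs can share a dominant set. By Theorem \ref{th:ach}, the $M_\eps$ most probable sequences serve as such a set for all costs with bounded increments at once.
\end{remark}

\subsection{Relation to the Entropy Formula}

\begin{theorem}\label{th:iff}
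Let $c$ have bounded increments, and fix $\mathcal X$, $\eps\in(0,1)$ and $\alpha>0$. Formula \eqref{eq:YN} holds for all general sources on $\mathcal X$ if and only if $\lim_{t\to\infty}\frac1t\log N(t)=\alpha$.
\end{theorem}
\begin{pf}
The theorem concerns $\beta=1$ below. We include $\beta=\frac12$ for later use. Put $\Delta(u)=\lambda(u)-(\log u)/\alpha$. By Lemma \ref{le:profile}, $\Delta$ changes by $O(1)$ when $u$ changes by a bounded factor, $\log N(t)=\Theta(t)$ as $t\to\infty$, and $\Delta(N(t))=t-(\log N(t))/\alpha+O(1)$. Together with the last claim of Lemma \ref{le:profile}(c), this shows that
\begin{equation}\label{eq:equiv}
\log N(t)=\alpha t+o(t^\beta)\quad\Longleftrightarrow\quad\Delta(u)=o\big((\log u)^\beta\big).
\end{equation}

Suppose that these conditions hold. For each $\eta>0$ we have $|\Delta(u)|\le\eta(\log u)^\beta+C_\eta$ for all $u\ge1$. Jensen's inequality gives
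\[
\big|H^c_{[\eps]}(Z)-h_\eps(Z)/\alpha\big|\le\eta\,h_\eps(Z)^\beta+C_\eta .
\]
By Lemma \ref{le:seq} and \eqref{eq:hH}, the limit points of $(H^c_{[\eps]}(X^n)-nR)/n^\beta$ do not change when $H^c_{[\eps]}$ is replaced by $H_{[\eps]}/\alpha$. For $\beta=1$, Theorem \ref{th:first} now yields \eqref{eq:YN}.

Suppose that they fail. Then $\Delta(2^n)/n^\beta$ tends to some $\theta\in[-\infty,\infty]\setminus\{0\}$ along an infinite set $\mathcal N$ of integers. Let $X^n$ be uniform on $2^n$ sequences for $n\in\mathcal N$, and deterministic otherwise. With $R=(1-\eps)(\log2)/\alpha$,
\begin{equation}\label{eq:test}
h_\eps(X^n)/\alpha=nR,\qquad H^c_{[\eps]}(X^n)=nR+(1-\eps)\Delta(2^n)\qquad(n\in\mathcal N),
\end{equation}
and both quantities vanish for $n\notin\mathcal N$. For $\beta=1$ the optimum rate is $R+(1-\eps)\theta$, whereas \eqref{eq:YN} gives $R$.
\end{pf}

\begin{remark}
Let $\underline\alpha$ and $\overline\alpha$ be the lower and upper limits of $\frac1t\log N(t)$, for a cost with bounded increments. For a stationary memoryless source with finite alphabet and entropy $H$, Lemma \ref{le:profile}(a) gives $H^c_{[\eps]}(X^n)=(1-\eps)\lambda(K^{nH})+O(\sqrt n)$. By Lemma \ref{le:profile}(c), the two rates in Theorem \ref{th:first} are then $(1-\eps)H/\underline\alpha$ and $(1-\eps)H/\overline\alpha$. For $H>0$ they can differ, as when the $k$th code symbol costs $1$ or $2$ according to the parity of $\lfloor\log_2k\rfloor$.
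\end{remark}

\subsection{Costs Without Bounded Increments}

For the type-II rate, blocked indices may be counted as errors, and \eqref{eq:bdd} is no longer needed. The cost may decrease along a word, and it may forbid words by taking the value $\infty$.

\begin{theorem}[Type-II Cost Rate]\label{th:any}
Let $c$ be any cost function with finite profile. The formula
\begin{equation}\label{eq:typeII}
\mathcal R^{(\mathrm{II})}_c(\eps|\X)=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\frac{H^c_{[\eps+\gamma]}(X^n)}n
\end{equation}
holds for all $\eps\in[0,1)$ and all general sources on countable alphabets if and only if the profile varies slowly, in the sense that
\begin{equation}\label{eq:sv}
\lim_{u\to\infty}\frac{1+\lambda(2u)}{1+\lambda(u)}=1 .
\end{equation}
\end{theorem}

\begin{pf}[Proof of Sufficiency]
Fix $\eta>0$, $\delta>0$ and $T\ge1$ with $\delta+4/T<1$. By \eqref{eq:sv}, $\lambda(u)/u$ is bounded for $u\ge1$, and there is a constant $C$ with
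\begin{equation}\label{eq:sv2}
\lambda(Tu)\le(1+\eta)\lambda(u)+C\qquad(u>0).
\end{equation}
Apply Lemma \ref{le:random} with $M=M_\delta$ and sets $B_i$ of maximal cost at most $\lambda(T/p_i)+1$. In some realization the blocked indices have total probability at most $4/T$. Send each unblocked $i\le M$ to $Y_i$, and all other values to $Y_0$. Since $p_M\lambda(1/p_M)$ is bounded,
\begin{equation}\label{eq:IIa}
\Gamma_c(\delta+4/T\,|\,Z)\le(1+\eta)H^c_{[\delta]}(Z)+C',
\end{equation}
where $C'$ does not depend on $Z$.

The opposite bound is an information-spectrum argument (cf.\ \cite{Han2003}). For $k\ge2$ let $I_k=\{i:\,1/(Tp_i)>k-1\}$, which is a final segment of the indices. The indices $i<k$ in $I_k$ have total probability at most $1/T$, so $\sum_{i<k}p_i\le\sum_{i\notin I_k}p_i+1/T$. By \eqref{eq:tail},
\[
\sum_{i\ge k}p_{i,\delta}\ge\sum_{i\in I_k}p_{i,\delta+1/T}.
\]
Multiplying by $\lambda(k)-\lambda(k-1)$ and summing over $k$ gives $\sum_ip_{i,\delta}\lambda(i)\ge\sum_ip_{i,\delta+1/T}\lambda(1/(Tp_i))$. By \eqref{eq:rank} and \eqref{eq:sv2},
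\begin{equation}\label{eq:IIb}
H^c_{[\delta+1/T]}(Z)\le(1+\eta)\Gamma_c(\delta|Z)+C .
\end{equation}
In \eqref{eq:IIa} and \eqref{eq:IIb} take $Z=X^n$ and $\delta=\eps+1/T$, and divide by $n$. Let $n\to\infty$, then $\eta\downarrow0$, then $T\to\infty$. With \eqref{eq:diag} this proves \eqref{eq:typeII}.
\end{pf}

\begin{pf}[Proof of Necessity]
If \eqref{eq:sv} fails, then $\lambda$ is unbounded, and there are $\eta>0$ and integers $u_k\to\infty$ with $1+\lambda(2u_k)\ge(1+\eta)(1+\lambda(u_k))$. Passing to a subsequence, assume that $n_k=\lceil\lambda(2u_k)\rceil$ is positive and strictly increasing. Let $X^{n_k}$ be uniform on $2u_k$ points, and let all other $X^n$ be deterministic. For $\eps=7/8$ the right side of \eqref{eq:typeII} is $1/8$.

Fix two incomparable words of finite cost. Let $B$ be a prefix-free set of $u_k$ words, each of cost at most $\lambda(u_k)+1\le(n_k+1)/(1+\eta)$. By \eqref{eq:pairs}, one of the two fixed words, say $v$, is comparable with at most $u_k/2+1$ members of $B$. For large $k$ we can thus encode $\lceil u_k/4\rceil$ points by distinct members of $B$ incomparable with $v$, and the others by $v$. The error probability is at most $7/8$, and the limiting cost rate is at most $1/(8(1+\eta))<1/8$.
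\end{pf}

\section{Optimum Second-Order Cost Rate}

\subsection{Definitions}

\begin{definition}[Second-Order Cost Rates]
For $\eps\in(0,1)$ and $R\ge0$, let $\mathcal L^{(\mathrm I)}_c(\eps,R|\X)$ and $\mathcal L^{(\mathrm I)*}_c(\eps,R|\X)$ be the upper and lower limits of $(\Gamma_c(\eps|X^n)-nR)/\sqrt n$. These are the optimum type-I second-order rates of \cite{YN}.
\end{definition}

\subsection{Second-Order Coding Theorem}

\begin{theorem}[Second-Order General Formula]\label{th:second}
Let $c$ have bounded increments and let $\eps\in(0,1)$. For every general source and every $R\ge0$,
\begin{equation}\label{eq:second}
\mathcal L^{(\mathrm I)}_c(\eps,R|\X)=\limsup_{n\to\infty}\frac{H^c_{[\eps]}(X^n)-nR}{\sqrt n},
\end{equation}
and $\mathcal L^{(\mathrm I)*}_c(\eps,R|\X)$ is the corresponding lower limit. Given $\alpha>0$, one may replace $H^c_{[\eps]}$ by $H_{[\eps]}/\alpha$ in \eqref{eq:second}, for all sources on $\mathcal X$ and all $R$, if and only if $\log N(t)=\alpha t+o(\sqrt t)$.
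\end{theorem}
\begin{pf}
The formulas follow from \eqref{eq:gap} and Lemma \ref{le:seq} with $\beta=\frac12$. For the last claim, use the proof of Theorem \ref{th:iff} with $\beta=\frac12$. It shows that the replacement is valid under the conditions in \eqref{eq:equiv}. If they fail, the source and the rate in \eqref{eq:test} have $\mathcal L^{(\mathrm I)}_c(\eps,R|\X)=(1-\eps)\theta\ne0$, while the replacement gives $0$.
\end{pf}

\section{Third-Order Term for Finite-State Costs}

\subsection{Definitions}

A cost function is \emph{finite-state} if there is a map $s$ from $\Y^*$ onto a finite set $\mathcal S$ such that $s(ya)$ and the increment $c(ya)-c(y)\in(0,\infty)$ depend only on $(s(y),a)$. Such a cost has bounded increments. Words are paths from the initial state in a graph on $\mathcal S$ with $K$ edges out of each state. We do not assume that this graph is irreducible.

For a strongly connected component $\C$, let $A_\C(\theta)$ be the matrix indexed by $\C$ whose $(s,s')$ entry is the sum of $K^{-\theta\cdot\mathrm{cost}}$ over the edges from $s$ to $s'$. The largest spectral radius of these matrices decreases continuously and strictly from $K$ to $0$ as $\theta$ runs over $[0,\infty)$. Let $\alpha>0$ be the point at which it equals one. A component is \emph{critical} if $A_\C(\alpha)$ has spectral radius one.

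\begin{definition}[Index of a Finite-State Cost]
Let $\nu_{\rm in}(y)$ be the number of critical components that the path $y$ visits, counting its initial state, and let $\nu_{\rm out}(y)$ be the number of them that it leaves. The \emph{index} of $c$ is
\[
\kappa=\max_{y\in\Y^*}\big(\nu_{\rm in}(y)+\nu_{\rm out}(y)\big)-1 .
\]
We write $r=\lfloor\kappa/2\rfloor$.
\end{definition}

Irreducible finite-state costs have index $0$. So do regular ones, since their critical components are those with no outgoing edge.

For a random variable $Z$ and $\eps\in(0,1)$, put
\[
\iota_i=\log(1/p_i),\qquad j(i)=\lfloor\log(1+\iota_i)\rfloor,\qquad \pi_j=\sum_{i:\,j(i)=j}p_{i,\eps},
\]
and, with $0\log(1/0)=0$,
\[
D_\kappa(\eps|Z)=\begin{cases}
0&\text{if }\kappa=0,\\
\sum_ip_{i,\eps}\log\frac1{ip_i}&\text{if $\kappa$ is odd},\\
\sum_j\pi_j\log\frac1{\pi_j}&\text{if $\kappa\ge2$ is even}.
\end{cases}
\]

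\subsection{Third-Order Coding Theorem}

\begin{theorem}[Finite-State Costs]\label{th:fs}
For every finite-state cost, every discrete $Z$ and every $\eps\in(0,1)$,
\begin{equation}\label{eq:fs}
\alpha\,\Gamma_c(\eps|Z)=h_\eps(Z)-r\sum_ip_{i,\eps}\log(1+\iota_i)-D_\kappa(\eps|Z)+O(1),
\end{equation}
where the $O(1)$ term is bounded by a constant depending only on $c$.
\end{theorem}

The case $\kappa=0$ is essentially classical (cf.\ \cite{SG,YN}), and the new content is $\kappa\ge1$. In the proof we multiply $c$ by $\alpha$, so that $\alpha=1$, and we write $q(B)=\sum_{y\in B}K^{-c(y)}$. All constants depend only on $c$. The next lemma is proved in the Appendix.

\begin{lemma}\label{le:fs}
Let $c$ be finite-state with $\alpha=1$. There are a constant $b\ge1$ and a nonempty prefix-free set $E$ with the following properties.
\begin{itemize}
\item[(a)] $\lambda(u)=\log u-r\log(1+\log u)+O(1)$ for $u\ge1$.
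\item[(b)] If $\kappa$ is even, then $q(B\cap\{c\le t\})\le b(1+t)^r$ for all prefix-free $B$ and all $t\ge0$.
\item[(c)] If $\kappa$ is odd, there are pairwise incomparable words $w_1,w_2,\dots$ with $c(w_i)\le\lambda(i)+O(1)$.
\item[(d)] If $r\ge1$, then $q(E\cap\{t/K<c\le t\})\ge t^r/b$ for all large $t$.
\item[(e)] Let $E'\subseteq E$ be finite and nonempty, and let $t_1,\dots,t_m\ge\max_{E'}c$ satisfy $\sum_iK^{-t_i}\le q(E')$. Then there are pairwise incomparable words $y_1,\dots,y_m$, each extending a member of $E'$, with $c(y_i)\le t_i+O(1)$.
\end{itemize}
\end{lemma}

\begin{pf}[Proof of Theorem \ref{th:fs}]
Indices run over $1\le i\le M=M_\eps$. Each code below gives distinct codewords to these indices, and one further codeword of cost $O(1)$, the error word, to all other values. In each code the word of $M$ costs at most $\iota_M+O(1)$. Hence the average cost is $\sum_ip_{i,\eps}c(\varphi(i))+O(1)$.

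\smallskip
\emph{Odd $\kappa$.} Use $w_1$ as the error word and $w_{i+1}$ for $i$. Since $\lambda(i+1)\le\lambda(i)+\cmax$, this code and \eqref{eq:rank} show that
\[
\Gamma_c(\eps|Z)=\sum_ip_{i,\eps}\lambda(i)+O(1)=\sum_ip_{i,\eps}\big(\log i-r\log(1+\log i)\big)+O(1).
\]
Here $\sum_ip_{i,\eps}\log i=h_\eps(Z)-D_\kappa(\eps|Z)$. From $\iota_i=2\log i+\log\frac1{i^2p_i}$ and $\log x\le x\log e$ we get
\[
1\le\frac{1+\iota_i}{1+\log i}\le2+\frac{\log e}{i^2p_i}.
\]
The sum of the right side with weights $p_{i,\eps}$ is bounded, and so is that of its logarithm. Thus $\log(1+\log i)$ may be replaced by $\log(1+\iota_i)$, and \eqref{eq:fs} follows.

\smallskip
\emph{Even $\kappa$, converse part.} A code with error probability at most $\eps$ has at least $M$ codewords. Let $c_1\le\dots\le c_M$ be the costs of the cheapest $M$. The argument for \eqref{eq:rank}, with $c_k$ in place of $\lambda(k)$, $c_0=0$ and the sum starting at $k=1$, shows that the average cost is at least $\sum_ip_{i,\eps}c_i$.

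If $\kappa=0$, then $\sum_iK^{-c_i}\le b$ by Lemma \ref{le:fs}(b). The log-sum inequality and $p_{i,\eps}\le p_i$ give
\[
\sum_ip_{i,\eps}c_i\ge h_\eps(Z)+(1-\eps)\log\frac{1-\eps}b\ge h_\eps(Z)-1-\log b .
\]
If $\kappa\ge2$, put $c_i'=\min\{c_i,\iota_i\}$. Since $1+\iota_i<K^{j(i)+1}$, Lemma \ref{le:fs}(b) gives
\[
\sum_{i:\,j(i)=j}K^{-c_i'}\le bK^{(j+1)r}+1\le2bK^{(j+1)r}.
\]
The log-sum inequality within this group yields
\[
\sum_{i:\,j(i)=j}p_{i,\eps}c_i'\ge\sum_{i:\,j(i)=j}p_{i,\eps}(\iota_i-rj)+\pi_j\log\pi_j-\pi_j\big(r+\log(2b)\big).
\]
Summing over $j$, and using $c_i\ge c_i'$ and $j(i)\le\log(1+\iota_i)$, proves the lower bound in \eqref{eq:fs}.

\smallskip
\emph{Even $\kappa$, direct part.} Fix $v\in E$. If $\kappa=0$, apply Lemma \ref{le:fs}(e) to $E'=\{v\}$, with targets $c(v)+\log2+\iota_i$ for the indices and $c(v)+\log2$ for the error word. The average cost is at most $h_\eps(Z)+O(1)$.

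Let $\kappa\ge2$. Put $\pi_j'=\pi_j+K^{-j}$ and
\[
t_i=\iota_i+\log\pi'_{j(i)}-r\,j(i)+r+\log b .
\]
If $j(i)=j$, then $\iota_i\ge K^j-1\ge j$, so $p_i\le K^{-j}$. Only $i=M$ can have $p_i\ne p_{i,\eps}$, and therefore $\sum_{i\le M:\,j(i)=j}p_i\le\pi_j'$. Consequently, in group $j$,
\begin{equation}\label{eq:targets}
\sum_{i:\,j(i)=j}K^{-t_i}\le K^{(j-1)r}/b,\qquad K^j-1-(r+1)j\le t_i\le\iota_i+O(1).
\end{equation}
Choose a constant $j_0$ such that, for all $j\ge j_0$, we have $c(v)\le K^{j-2}$ and $K^j-1-(r+1)j\ge K^{j-1}$, and Lemma \ref{le:fs}(d) holds at $t=K^{j-1}$. For $j\ge j_0$, \eqref{eq:targets} allows us to apply Lemma \ref{le:fs}(e) to group $j$ with $E'=E\cap\{K^{j-2}<c\le K^{j-1}\}$.

The indices with $j(i)<j_0$ number at most $K^{K^{j_0}}$. Give them and the error word distinct extensions of $v$ of one fixed length. These cost $O(1)$, and by \eqref{eq:targets} the $t_i$ are bounded below. The sets $E'$ and $\{v\}$ are disjoint subsets of the prefix-free set $E$, so we have a prefix code with $c(\varphi(i))\le t_i+O(1)$ for all $i$. Finally,
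\[
\sum_ip_{i,\eps}t_i=\sum_ip_{i,\eps}\big(\iota_i-r\log(1+\iota_i)\big)+\sum_j\pi_j\log\pi_j'+O(1),
\]
and $\sum_j\pi_j\log(\pi_j'/\pi_j)\le\sum_jK^{-j}\log e=O(1)$. This proves the upper bound in \eqref{eq:fs}.
\end{pf}

Now let $\X$ be stationary and memoryless, with finite alphabet, entropy $H$ and varentropy $V>0$. With $Q$ the standard Gaussian tail function, put
\[
m_n=(1-\eps)nH-\sqrt{\frac{nV}{2\pi}}\,e^{-Q^{-1}(\eps)^2/2}.
\]
For $Z=X^n$ and fixed $\eps\in(0,1)$, it is known that
\begin{equation}\label{eq:known}
h_\eps(X^n)=m_n+O(1),\qquad\sum_ip_{i,\eps}\log i=m_n-\frac{1-\eps}2\log n+O(1).
\end{equation}
The first expansion is from \cite{KPV} (see \cite[Eq.~(33)]{SYT}), and the second is \cite[Lemma 5]{SYT}.

\begin{corollary}[Third-Order Term]\label{co:third}
For such a source, every finite-state cost and every fixed $\eps\in(0,1)$,
\[
\alpha\,\Gamma_c(\eps|X^n)=(1-\eps)nH-\sqrt{\frac{nV}{2\pi}}\,e^{-Q^{-1}(\eps)^2/2}-\frac{\kappa(1-\eps)}2\log n+O(1).
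\]
\end{corollary}
\begin{pf}
The alphabet is finite and no letter has probability one, so $\iota_i=\Theta(n)$ uniformly in $i$. Thus $\log(1+\iota_i)=\log n+O(1)$, and $j(i)$ takes boundedly many values. Hence $D_\kappa=O(1)$ for even $\kappa$. For odd $\kappa$, \eqref{eq:known} gives $D_\kappa=\frac{1-\eps}2\log n+O(1)$. Substitute into \eqref{eq:fs}.
\end{pf}

\begin{remark}
Every index occurs. Let $K=3$ and take states $1,\dots,m+1$, starting at $1$. In a state $k\le m$ all symbols cost $1$, the symbols $1,2$ keep the state, and $3$ leads to $k+1$. State $m+1$ is absorbing, and each symbol there costs $g$. If $g=\log_23$ and $m\ge0$, all states are critical and $\kappa=2m$. If $g=2$ and $m\ge1$, all but the last are critical and $\kappa=2m-1$. In both cases $\alpha=\log_32$.

The examples with $\kappa=0$ and $\kappa=1$ both have $\lambda(u)=\log_2u+O(1)$, so their values of $H^c_{[\eps]}$ agree up to a constant. By Corollary \ref{co:third}, their minimum average costs differ by $\frac{1-\eps}2\log_2n+O(1)$. The logarithmic order of \eqref{eq:gap} is therefore the best possible.
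\end{remark}

\appendices
\section{Proof of Lemma \ref{le:fs}}

We use Shannon's eigenvector normalization \cite{Shannon}. That chains of critical components produce polynomial factors is well known for powers of nonnegative matrices \cite{Rothblum}, and we prove the form needed for real costs. Kraft inequalities for the different model of finite-state \emph{encoders} are given in \cite{Merhav}.

Put $d=\max_y\nu_{\rm in}(y)$. A path never returns to a component that it has left, so $\nu_{\rm in}(y)-\nu_{\rm out}(y)\in\{0,1\}$. Hence $\kappa\in\{2d-2,2d-1\}$ and $r=d-1$, and $\kappa$ is odd exactly when some word leaves $d$ critical components. The \emph{weight} of a path is $K^{-\mathrm{cost}}$.

\smallskip
(i) \emph{One critical component.} Let $\C$ be critical. By the Perron--Frobenius theorem there is a vector $\xi$ with $A_\C(1)\xi=\xi$ and entries in $[1,\xi_{\max}]$. For words ending in $\C$ put $\mu(y)=K^{-c(y)}\xi(s(y))$. Then $\mu(y)=\sum_{a:\,s(ya)\in\C}\mu(ya)$. Iterating this identity gives two facts.
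\begin{itemize}
\item[(P1)] A prefix-free set of extensions of $y$, all ending in $\C$, has $\mu$-mass at most $\mu(y)$.
\item[(P2)] Let $E'$ be a finite nonempty prefix-free set of words ending in $\C$, and let $t\ge\max_{E'}c$. Among the extensions of members of $E'$ that end in $\C$ and cost at least $t$, let $F(E',t)$ consist of those minimal in the prefix order. This set is finite and prefix-free, its costs lie in $[t,t+\cmax]$, and $\mu(F(E',t))=\mu(E')$.
\end{itemize}

\smallskip
(ii) \emph{Upper bounds, and proof of (b).} Consider the paths inside a critical component that start at a given state and have cost in a given unit interval. A chain of them in the prefix order has at most $1+1/\cmin$ members, so they split into at most that many prefix-free sets. By (P1) their total weight is $O(1)$. The paths inside a non-critical component have finite total weight, since the spectral radius is less than one.

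A word is determined by its sequence of edges between components, for which there are finitely many choices, and by its paths inside the components. Weights multiply, so for $0\le k\le d$,
\begin{equation}\label{eq:U1}
q(\{\nu_{\rm in}\le k,\ c\le t\})=O\big((1+t)^k\big).
\end{equation}
If we require $t\le c\le t+1$ and fix everything but the path in the last critical component visited, the cost of that path is confined to a unit interval. Words visiting no critical component have total weight $O(1)$. Hence $q(\{t\le c\le t+1\})=O((1+t)^{r})$. Summing over unit intervals gives
\begin{equation}\label{eq:U2}
N(t)=O\big((1+t)^rK^t\big).
\end{equation}

Let $\kappa$ be even, and let $B$ be prefix-free with costs at most $t$. Its words with $\nu_{\rm in}\le r$ have weight $O((1+t)^r)$ by \eqref{eq:U1}. Group the other words by their shortest prefix $v$ with $\nu_{\rm in}(v)=d$. As $\kappa$ is even, no extension of $v$ leaves the critical component in which $v$ ends. By (P1), the group of $v$ has weight $O(K^{-c(v)})$. Each $v$ is empty or is a one-symbol extension of a word with $\nu_{\rm in}\le r$ and cost at most $t$. Applying \eqref{eq:U1} again proves (b).

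\smallskip
(iii) \emph{Lower bounds, and proof of (d).} Take a word attaining the maximum in the definition of $\kappa$. Let $\C_1,\dots,\C_d$ be the critical components that it visits, in order. If $\kappa$ is odd, let $\C_{d+1}$ be the component in which it ends. Let $E_k$ be the set of words that end in $\C_k$ and have no proper prefix ending there. Each $E_k$ is nonempty and prefix-free. With $b_0=(|\mathcal S|+1)\cmax$, we claim that as $t\to\infty$,
\begin{align}
q(E_k\cap\{c\le t\})&=\Omega(t^{k-1})&&(k\ge1),\label{eq:L1}\\
q(E_k\cap\{t\le c\le t+b_0\})&=\Omega(t^{k-2})&&(k\ge2).\label{eq:L2}
\end{align}
For $k=1$, \eqref{eq:L1} is clear. Assume \eqref{eq:L1} for some $k$ such that $\C_{k+1}$ is defined. By (P2), the set $F(E_k\cap\{c\le t\},t)$ has weight $\Omega(t^{k-1})$. Extend each of its words by a shortest path to $\C_{k+1}$. The new words are distinct, because the set was prefix-free. They lie in $E_{k+1}$ and have costs in $[t,t+b_0]$, and each weight has dropped by a bounded factor. This is \eqref{eq:L2} for $k+1$. Summing it over $\Omega(t)$ disjoint intervals inside $(t/K,t]$ gives
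\[
q(E_{k+1}\cap\{t/K<c\le t\})=\Omega(t^{k}),
\]
and in particular \eqref{eq:L1} for $k+1$. This completes the induction, and it proves (d) with $E=E_d$.

\smallskip
(iv) \emph{Proofs of (a) and (c).} The set $F(E_d\cap\{c\le t\},t)$ has weight $\Omega(t^r)$ and costs in $[t,t+\cmax]$, so it has $\Omega(t^rK^t)$ members. With \eqref{eq:U2} we get $\log N(t)=t+r\log(1+t)+O(1)$. Solving for $t$ and using Lemma \ref{le:profile}(a) and (c) proves (a).

If $\kappa$ is odd, \eqref{eq:L2} shows that $E_{d+1}$ has $\Omega(t^rK^t)$ words of cost at most $t+b_0$. By \eqref{eq:U2} there is a constant $b_1$ such that, for every $t\ge0$, it has at least $N(t)$ words of cost at most $t+b_1$. List $E_{d+1}$ as $w_1,w_2,\dots$ in order of cost. Since $N(\lambda(i))\ge i$, we have $c(w_i)\le\lambda(i)+b_1$.

\smallskip
(v) \emph{Proof of (e).} Work in $\C_d$, and assume $t_1\le\dots\le t_m$. Put $F_i=F(E',t_i+\log\xi_{\max})$. Each word of $F_i$ has $\mu$-mass at most $K^{-t_i}$ and cost at most $t_i+O(1)$. Suppose that $y_k\in F_k$ has been chosen for all $k<i$. By (P1), the words of $F_i$ that extend one of these have mass at most
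\[
\sum_{k<i}K^{-t_k}<q(E')\le\mu(E')=\mu(F_i).
\]
So some $y_i\in F_i$ extends none of them. It is not a proper prefix of any $y_k$ either, because $t_i\ge t_k$ and $y_k$ is minimal. This completes the proof.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Han2000} T.~S. Han, ``Weak variable-length source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp.~1217--1226, 2000.

\bibitem{KY} H.~Koga and H.~Yamamoto, ``Asymptotic properties on codeword lengths of an optimal FV code for general sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1546--1555, 2005.

\bibitem{KPV} V.~Kostina, Y.~Polyanskiy, and S.~Verd\'u, ``Variable-length compression allowing errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~8, pp.~4316--4330, 2015.

\bibitem{SYT} Y.~Sakai, R.~C. Yavas, and V.~Y.~F. Tan, ``Third-order asymptotics of variable-length compression allowing errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021. Numbering follows arXiv:2007.05147.

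\bibitem{Shannon} C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423, 623--656, 1948.

\bibitem{Krause} R.~M. Krause, ``Channels which transmit letters of unequal duration,'' \emph{Inf. Control}, vol.~5, pp.~13--24, 1962.

\bibitem{SG} S.~A. Savari and R.~G. Gallager, ``Arithmetic coding for finite-state noiseless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~1, pp.~100--107, 1994.

\bibitem{CKT} I.~Csisz\'ar, G.~Katona, and G.~Tusn\'ady, ``Information sources with different cost scales and the principle of conservation of entropy,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~12, pp.~185--222, 1969.

\bibitem{Csiszar} I.~Csisz\'ar, ``Noiseless channels,'' \emph{Probl. Inf. Transm.}, vol.~6, no.~4, pp.~281--292, 1970.

\bibitem{BRP} G.~B\"ocherer, V.~C. da Rocha Jr., and C.~Pimentel, ``Capacity of general discrete noiseless channels,'' arXiv:0802.2451, 2008.

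\bibitem{HU} T.~S. Han and O.~Uchida, ``Source code with cost as a nonuniform random number generator,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~2, pp.~712--717, 2000.

\bibitem{YN} H.~Yagi and R.~Nomura, ``Variable-length coding with cost allowing non-vanishing error probability,'' arXiv:1610.01749, 2016; journal version in \emph{IEICE Trans. Fundamentals}, vol.~E100-A, 2017. Numbering follows the arXiv version.

\bibitem{HK} T.~S. Han and A.~Kato, ``Kolmogorov complexity with cost and stochastic processes,'' \emph{IEICE Trans. Fundamentals}, vol.~J80-A, no.~3, pp.~524--531, 1997.

\bibitem{NM} R.~Nomura and T.~Matsushima, ``Information spectrum approach to overflow probability of variable-length codes with conditional cost function,'' arXiv:1205.1242, 2012.

\bibitem{AO} N.~Alon and A.~Orlitsky, ``A lower bound on the expected length of one-to-one codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~5, pp.~1670--1672, 1994.

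\bibitem{Han2003} T.~S. Han, \emph{Information-Spectrum Methods in Information Theory}. Springer, 2003.

\bibitem{Rothblum} U.~G. Rothblum, ``Algebraic eigenspaces of nonnegative matrices,'' \emph{Linear Algebra Appl.}, vol.~12, pp.~281--292, 1975.

\bibitem{Merhav} N.~Merhav, ``Generalized forms of the Kraft inequality for finite-state encoders,'' arXiv:2601.16594, 2026.

\end{thebibliography}

\end{document}
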